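# Least Squares on One Jordan Block Near the Unit Circle: an $n\log n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identification of $x_{t+1}=Ax_t+w_t$ from one trajectory of length $N$, started at zero and driven by isotropic Gaussian noise, when $A$ is a single $n\times n$ Jordan block with eigenvalue $\lambda\in[-1,1]$. Naeem and Pajic argued, with support from simulations, that Ordinary Least Squares (OLS) keeps a non-vanishing error on stable Jordan blocks in high dimensions. We prove a version of this limitation and determine how far it extends. If $n\to\infty$, $N/n\to\infty$ and $(1-|\lambda|)\log n\to0$, then the operator norm error tends to zero in probability *if and only if* $N/(n\log n)\to\infty$. For $\lambda I_n$, which has the same spectrum, $N/n\to\infty$ is enough. The sufficiency part holds for every $\lambda\in[-1,1]$, whereas earlier guarantees require length of order $n^2$ when $|\lambda|\ge1/2$. The logarithm comes from the *zeros of a random Laurent polynomial*, which OLS can reflect across the unit circle to fit the noise.

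## 1 Introduction

Least squares is the standard method for learning a linear system from one trajectory. For a fixed system with spectral radius at most one it is consistent, but the waiting time may depend strongly on the dimension. Naeem and Pajic [2023a,b] singled out a large Jordan block as a hard case. They attribute the failure of OLS to rows of the data matrix lying close to the span of the other rows, and they leave a rigorous treatment open.

Existing upper bounds leave much room for such a failure. Those of Simchowitz et al. [2018] and Sarkar and Rakhlin [2019] depend on the log-determinant or the trace of a controllability Gramian. For a Jordan block with $|\lambda|\ge1/2$, a constant fraction of the Gramian's eigenvalues are exponentially large, so these bounds need $N\gtrsim n^2$. Sharper rates [Jedra and Proutiere, 2020; Zhou and Tu, 2026] come with system-dependent burn-in times.

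The closest negative results concern other settings. OLS is inconsistent when an explosive eigenvalue has several independent eigenvectors [Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019]. Our mechanism is related to theirs, although our matrix has one eigendirection and no explosive mode. Tu et al. [2022] use Jordan blocks in lower bounds on prediction risk with independent label noise. Chen et al. [2026] make a self-normalized martingale large by choosing the covariates adversarially.

**Contributions and main results:** Let $A$ be one Jordan block with eigenvalue $\lambda\in[-1,1]$, let $x_0=0$, and let $N\ge Cn$. The following hold with high probability, with absolute constants.

1. *The limitation is real.* If $N\le n\log n$ and $1-|\lambda|\le cn/N$, then $\|\hat A-A\|\ge c$ (Theorem 4.2). For $\lambda I_n$ the squared error is at most $C(n/N)\log(N/n)$ (Theorem 3.1).
2. *It cannot be pushed beyond order $n\log n$.* For every $\lambda\in[-1,1]$, $\|\hat A-A\|^2\le C(n+\log N)\log N/N$ (Theorem 4.3).
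3. *Small row distances are not the cause.* All of them are at least $c\sqrt N$ (Theorem 2.3). The cause is the noise matrix restricted to the row space of the data. Naeem and Pajic treat it as an $n\times n$ Gaussian matrix, with squared norm of order $n$. Its squared norm has order $\min(N,n\log n)$ when $N\le n^2$ and $1-|\lambda|\le cn/N$ (Theorems 4.1 and 4.3).

**Structure of the paper:** Section 2 collects probabilistic and analytic tools. Section 3 defines the estimator and treats $\lambda I_n$. Section 4 proves the lower and upper bounds for the Jordan block, and Section 5 concludes.

## 2 Concentration and zeros for random dynamical systems

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The letters $c,C$ denote positive absolute constants that may change from line to line. Coordinates of $\mathbb R^n$ are numbered $0,\dots,n-1$, and $e_0$ is the first basis vector. The $L^2$ norm refers to normalized arc length on the unit circle. The model is

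$$x_{t+1}=Ax_t+w_t,\qquad x_0=0,\qquad w_t\sim\mathcal N(0,I_n)\ \text{i.i.d.},$$

and we write $\mathbb X=[x_0,\dots,x_{N-1}]$ and $E=[w_0,\dots,w_{N-1}]$.

**Standard tools:** We use Gaussian concentration for Lipschitz functions. We also use that the singular values of an $n\times m$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [Davidson and Szarek, 2001]. If $u$ is a fixed unit vector and each $m_t$ is a function of $w_0,\dots,w_{t-1}$, the exponential martingale gives

$$\mathbb P\Big(\sum_t m_t\,u^Tw_t\ge\tfrac12\sum_t m_t^2+s\Big)\le e^{-s}.\tag{1}$$

**Theorem 2.1** (Abbasi-Yadkori et al., 2011). *For a fixed unit vector $u$, with probability at least $1-e^{-s}$,*
$$\|(NI+\mathbb X\mathbb X^T)^{-1/2}\mathbb XE^Tu\|^2\le\log\det(I+\mathbb X\mathbb X^T/N)+2s.$$

**Theorem 2.2** (Warren, 1968; Pollack and Roy, 1993). *A list of $m$ real polynomials of degree at most $D$ in $l\le m$ variables has at most $(CDm/l)^l$ sign patterns in $\{-,0,+\}^m$.*

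**Conditioning on alternate states:** The next result uses the coding idea of Besag [1974]. Put $s_t=w_{t-1}-A^Tw_t$ for $1\le t<N$.

**Theorem 2.3.** *Let $\|A\|\le2$ and $N\ge20n$. With probability at least $1-Ce^{-cN}$,*
$$\|E\|\le3\sqrt N,\qquad\sigma_n(\mathbb X)\ge c\sqrt N.\tag{2}$$
*In particular, each row of $\mathbb X$ is then at distance at least $c\sqrt N$ from the span of the others. With probability at least $1-Ce^{-cn}$, for all $\theta\in\mathbb R^n$,*
$$\Big\|\sum_{t=1}^{N-1}(\theta^Tx_t)\,s_t\Big\|\le C\big(\sqrt n\,\|\mathbb X^T\theta\|+N\|\theta\|\big).\tag{3}$$

*Proof.* Let $\Lambda=I+A^TA$, so $I\preceq\Lambda\preceq5I$. Then
$$x_t=\mu_t+\Lambda^{-1}s_t,\qquad\mu_t=\Lambda^{-1}(Ax_{t-1}+A^Tx_{t+1}).$$
The vector $s_t$ is uncorrelated with $x_r$ for every $r\ne t$. This is clear for $r<t$, and for $r>t$ the covariance is $(A^{r-t})^T-A^T(A^{r-t-1})^T=0$.

Fix a parity class in $\{1,\dots,N-1\}$, and collect its $s_t$ and $\mu_t$ as the columns of $\mathbb S$ and $\mathbb M$. Then $\mathbb S$ is independent of $\mathbb M$ and has i.i.d. $\mathcal N(0,\Lambda)$ columns. Let $\Pi$ project onto the row space of $\mathbb M$, which has dimension at most $n$. We have $\sigma_n(\mathbb X)\ge\sigma_n(\Lambda^{-1}\mathbb S(I-\Pi))$, and $I-\Pi$ has rank at least $N/2-1-n$. The Gaussian singular value bounds give (2).

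They also give $\|\mathbb S\Pi\|\le C\sqrt n$ and $\|\mathbb S\|\le C\sqrt N$. The contribution of this parity class to (3) is
$$\mathbb S\Pi\,\mathbb M^T\theta+\mathbb S\mathbb S^T\Lambda^{-1}\theta,$$
and $\|\mathbb M^T\theta\|\le\|\mathbb X^T\theta\|+C\sqrt N\|\theta\|$. Adding the two classes proves (3). ∎

**Zeros of the transformed noise:** For $\lambda\in[0,1]$ write $g=z-\lambda$, and define
$$W(z)=\sum_{t<N}w_tz^{-t},\qquad F(z)=\sum_{j<n}g^jW_j(z).$$
The zeros of $F$ are symmetric under conjugation, and we count them with multiplicity. Set
$$\mathcal R_\varepsilon=\{e^{p+iq}:0<p\le\varepsilon,\ |q|\le\varepsilon\},\qquad\beta_\varepsilon=\sum_{z\in\mathcal R_\varepsilon:\,F(z)=0}\log|z|.$$
Zeros of Gaussian polynomials near the unit circle are well studied [Shepp and Vanderbei, 1995]. The estimate we need follows from a local form of Jensen's formula.

**Theorem 2.4.** *Let $0.9\le\lambda\le1$ and $2/N\le\varepsilon\le0.01$. For $s\ge0$, with probability at least $1-Ce^{-cs}$,*
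$$c\log(N\varepsilon)-s\le\beta_\varepsilon/\varepsilon\le C\log(N\varepsilon)+s.$$

*Proof.* Let $\chi:\mathbb R^2\to[0,1]$ be a fixed smooth function supported in $[-2,2]^2$. Put
$$\varphi(p,q)=p\chi(p,q),\qquad f(p,q)=\log|\sqrt\varepsilon\,F(e^{\varepsilon(p+iq)})|.$$
Green's formula on $p>0$ gives
$$2\pi\sum_{\text{zeros with }p>0}\varphi=\iint_{p>0}f\,\Delta\varphi\,dp\,dq+\int f(0,q)\chi(0,q)\,dq.$$
On the region of integration $|g|\le1/2$, so $\varepsilon\,\mathbb E|F|^2\asymp\min(N\varepsilon,1/p)$. Every centered Gaussian $Z\in\mathbb R^2$ with $\mathbb E|Z|^2=1$ satisfies $\mathbb E|Z|^{\pm1/2}\le C$. Hence
$$f=\tfrac12\log\min(N\varepsilon,1/p)+f_1,\qquad\mathbb Ee^{|f_1|/2}\le C\ \text{ at each point}.$$
The first term contributes $O(1)$ to the double integral and $\frac12\log(N\varepsilon)\int\chi(0,q)\,dq$ to the line integral. By Jensen's inequality, the total contribution $\Upsilon$ of $f_1$ satisfies $\mathbb Ee^{c|\Upsilon|}\le C$.

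For the upper bound take $\chi=1$ on $[-1,1]^2$. For the lower bound take $\chi$ supported in $[-1,1]^2$ with $\chi(0,0)=1$. Markov's inequality finishes the proof. ∎

**Growth of rational functions:** The upper bound needs a weighted three circles theorem. Let
$$\nu(z)=n\Big(\log\frac{|g|}{\varepsilon}+\frac12-\frac{|g|^2}{2\varepsilon^2}\Big)\ \text{ if }|g|<\varepsilon,\qquad\nu(z)=0\ \text{ otherwise}.$$
Note that $\nu\le0$. If $f$ is a vector of polynomials in $1/g$ of degree at most $n$, then $e^\nu\|f\|$ extends continuously to $z=\lambda$. Let $m_f(p)$ be its maximum on $|z|=e^p$.

**Theorem 2.5.** *For such $f$, $\lambda\in[0,1]$, $0<\varepsilon\le0.01$ and $p,p'\in[0,2\varepsilon]$,*
$$m_f(p)\le e^{Cn|p-p'|/\varepsilon}\,m_f(p').$$

*Proof.* Assume $f\ne0$. The function $\nu-n\log|g|$ is $C^1$ with Laplacian at least $-2n/\varepsilon^2$, and $\log\|g^nf\|$ is subharmonic. So $\log\|f\|+\nu+n|z|^2/(2\varepsilon^2)$ is subharmonic. Consequently
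$$\Psi(p)=\log m_f(p)+\frac n{2\varepsilon^2}(e^{2p}-1-2p)$$
is convex. On $[-\varepsilon,3\varepsilon]$ the second term is $O(n)$ and has derivative $O(n/\varepsilon)$.

Let $\varrho=e^\varepsilon$. Since $\nu=0$ on $|z|\ge\varrho$, the maximum principle gives $m_f(p)\le m_f(\varepsilon)$ for $p\ge\varepsilon$. Inside this circle, apply the maximum principle to $f\cdot(\varrho g/(\varrho^2-\lambda z))^n$. For $e^{-\varepsilon}\le|z|\le\varrho$,
$$|\varrho^2-\lambda z|=\big|\varrho^2-|z|^2+z\bar g\big|\le5\varepsilon+\varrho|g|,$$
and therefore
$$e^\nu\|f\|\le e^\nu(1+5\varepsilon/|g|)^n\,m_f(\varepsilon)\le e^{3n}m_f(\varepsilon).$$
Thus $\Psi\le\Psi(\varepsilon)+Cn$ on $[-\varepsilon,3\varepsilon]$. Convexity about the midpoint gives $|\Psi-\Psi(\varepsilon)|\le Cn$ there. Hence $\Psi$ is $(Cn/\varepsilon)$-Lipschitz on $[0,2\varepsilon]$, and so is $\log m_f$. ∎

## 3 Problem statement: identification from one trajectory

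### 3.1 Ordinary Least Squares estimator

OLS minimizes $\sum_{t<N}\|x_{t+1}-\hat Ax_t\|^2$. If $P$ is the orthogonal projection of $\mathbb R^N$ onto the row space of $\mathbb X$, then
$$\hat A-A=E\mathbb X^T(\mathbb X\mathbb X^T)^{-1},\qquad\|\hat A-A\|\le\|EP\|/\sigma_n(\mathbb X).\tag{4}$$
For a unit vector $u$, put $\theta=(\hat A-A)^Tu$. The fitted noise $y$ and the residual $r$ in direction $u$ satisfy
$$y=\mathbb X^T\theta=PE^Tu,\qquad r=E^Tu-y,\qquad\|y\|^2=\|E^Tu\|^2-\|r\|^2.\tag{5}$$

### 3.2 Learning rate without spatial correlations

**Theorem 3.1.** *Let $A=\lambda I_n$, $|\lambda|\le1$ and $N\ge20n$. With probability at least $1-Ce^{-cn}$,*
$$\|\hat A-A\|^2\le C(n/N)\log(N/n).$$

*Proof.* Replacing $x_t$ by $(-1)^tx_t$ if necessary, assume $\lambda\ge0$. Then $\mathbb X=EL^T$, where $L=Z(I-\lambda Z)^{-1}$ and $Z$ is the $N\times N$ lower shift.

The matrix $I-\lambda Z$ differs by rank at most one from a circulant with singular values $|1-\lambda e^{2\pi ij/N}|\ge\frac12|1-e^{2\pi ij/N}|$. Interlacing and $\|L\|\le N$ give $\sigma_j(L)\le CN/j$. On the event (2),
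$$\log\det(I+\mathbb X\mathbb X^T/N)\le\sum_{j=1}^n\log(1+CN^2/j^2)\le Cn\log(N/n).$$
Apply Theorem 2.1 with $s=3n$ on a $\frac12$-net of the unit sphere of size at most $5^n$. Since $\mathbb X\mathbb X^T\succeq cNI$, we obtain $\|EP\|^2\le Cn\log(N/n)$. Now use (4). ∎

## 4 Limitations of OLS on a single Jordan block

From now on $A=J_n(\lambda)$, with coordinates ordered so that $(Ax)_j=\lambda x_j+x_{j-1}$ for $j\ge1$ and $(Ax)_0=\lambda x_0$. The substitution $x_{t,j}\mapsto(-1)^{t+j}x_{t,j}$ changes the sign of $\lambda$ and preserves the norms we study. In the proofs we therefore take $\lambda\in[0,1]$.

**Rows of the data as filters:** Regard $\mathbb R^n$ as a subspace of $\ell^2$ by padding with zeros, and let $(Ta)_j=\lambda a_j+a_{j+1}$. Then $T=A^T$ on $\mathbb R^n$, and
$$\theta^Tx_t=\sum_{s<t}\langle T^{t-1-s}\theta,w_s\rangle.$$
The *transfer function* of $a\in\ell^2$ is $k(z)=\sum_{t\ge0}z^{-t-1}T^ta$. For $|z|>2$, and elsewhere by analytic continuation,
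$$k_j=\sum_{m\ge j}a_mg^{j-m-1}=g^jk_0-\sum_{m<j}a_mg^{j-m-1}.\tag{6}$$
Let $\bar a\in\mathbb R^n$ consist of the first $n$ entries of $a$. For $t\le N$ and $N\ge n$ we have $\sum_{i\le m}\binom ti\le(N/n)^m(1+n/N)^t$. Expanding $T^t$ therefore gives
$$\|T^t(a-\bar a)\|\le e^n\sum_{m\ge n}|a_m|(N/n)^m.\tag{7}$$

### 4.1 OLS fits too much of the noise

Let $\xi=E^Te_0$ be the noise entering the first coordinate. Reflecting a zero of a generating function across the unit circle is a classical operation in time series; see Lippi and Reichlin [1994]. We show that the rows of $\mathbb X$ can imitate this operation at all zeros of $F$ near $1$ at once.

**Theorem 4.1.** *There is an absolute $\gamma>0$ with the following property. If $20n\le N\le n^2$ and $0\le1-|\lambda|\le\gamma n/N$, then with probability at least $1-Cn^{-c}$,*
$$\|EP\|^2\ge\|P\xi\|^2\ge c\min(N,n\log n).$$

*Proof.* We may assume that $n$ is large. Until $\gamma$ is fixed at the end, constants do not depend on it. Put
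$$\kappa=\frac{\gamma n}N,\qquad B=\gamma\min\Big(1,\frac{n\log n}N\Big),\qquad\varepsilon=\frac B{\log n}.$$
Then $\varepsilon\le\kappa\le B\le\gamma$ and $\sqrt n\le N\varepsilon\le n$. By Theorem 2.4, with probability at least $1-Cn^{-c}$,
$$c_1B\le\beta:=\beta_\varepsilon\le C_1B.$$
We may also assume (2) and $\|\xi\|\ge\sqrt N/2$.

*Step 1: the reflecting filter.* Let $z_i$ be the zeros of $F$ in $\mathcal R_\varepsilon$. They satisfy $|z_i-\lambda|\le3\kappa$. Define
$$H(z)=\prod_i\frac{z-1/\bar z_i}{z-z_i},\qquad1-H=\sum_{m\ge0}a_mg^{-m-1}\quad(|g|>3\kappa).$$
The $a_m$ are real, and $|H|=e^{-\beta}$ on the unit circle.

If $|g|=R\ge6\kappa$, the $i$-th factor is within $5\log|z_i|/R$ of $1$. Cauchy's estimate gives $|a_m|\le R^{m+1}(e^{5\beta/R}-1)$. Taking first $R=6\kappa$ and then $R=R_0:=\max(6,10C_1)B$ yields
$$|a_m|\le n^{C_1}(6\kappa)^m,\qquad|a_m|\le R_0^{m+1}.$$
If $6\gamma\le e^{-3}$, the first bound and (7) give
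$$\|T^t(a-\bar a)\|\le e^{-n}\qquad(t\le N).\tag{8}$$

*Step 2: the poles cancel.* Let $k$ be the transfer function of $a$, so that $k_0=1-H$. Set
$$G=W_0-\sum_{j<n}k_jW_j=HW_0-\sum_{1\le j<n}k_jW_j.$$
By (6), $G-HF$ is a Laurent polynomial. The zeros of $F$ cancel the poles of $H$, so $G$ has no pole in $1\le|z|<\infty$. It is also finite at infinity, because each $k_j$ vanishes there. Its expansion in powers of $z^{-1}$ therefore converges on the unit circle.

By (8), the first $N$ coefficients of this expansion differ from $\xi-\mathbb X^T\bar a$ by a vector of norm at most $Ne^{-n}\|E\|$. Parseval's identity gives
$$\|\xi-\mathbb X^T\bar a\|\le e^{-\beta}\|\xi\|+\sum_{1\le j<n}\|k_jW_j\|_{L^2}+3N^{3/2}e^{-n}.\tag{9}$$

*Step 3: the other coordinates contribute little.* On the unit circle let $\omega=\min(1,2R_0/|g|)$. Use the first form of (6) where $|g|\ge2R_0$. Elsewhere use the second form and $|k_0|\le2$. In both cases
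$$|k_j|\le3(2R_0)^j\omega.$$
Since $|g|\ge|z-1|/2$, we have $\|\omega\|_{L^2}^2\le CR_0$. For small $\gamma$, the variable $\sum_{1\le j<n}(2R_0)^j\|\omega W_j\|_{L^2}$ thus has mean at most $CR_0^{3/2}\sqrt N$. It is a $CR_0$-Lipschitz function of the entries of $E$. So the sum in (9) is at most $CB^{3/2}\sqrt N$, except with probability $e^{-cBN}\le e^{-c\gamma n}$.

Now fix $\gamma$ small. For large $n$ the right side of (9) is at most $(1-c_1B/4)\|\xi\|$. Hence
$$\|P\xi\|^2\ge\|\xi\|^2-\|\xi-\mathbb X^T\bar a\|^2\ge c_1BN/16.\qquad∎$$

### 4.2 Non-vanishing error

Overfitting does not by itself force a large parameter error, because $\mathbb X$ has exponentially large singular values. We close this gap by writing $\xi$ as the sum of a fixed combination of rows of $\mathbb X$, a term controlled by (3), and a small remainder.

**Theorem 4.2.** *Let $K\ge1$, $CK^4n\le N\le Kn\log n$ and $0\le1-|\lambda|\le\gamma n/N$. With probability at least $1-Cn^{-c}$,*
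$$\|\hat A-A\|\ge\|(\hat A-A)^Te_0\|\ge c/K^2.$$

*Proof.* The hypotheses imply $K^3\le\log n$, and we may assume that $n$ is large. Let $\alpha=C_2K^2$ for a large constant $C_2$. The constant in the hypothesis on $N$ is chosen after $C_2$, so we may assume $1-\lambda\le1/\alpha$.

*Step 1: a test vector.* Let $\mathsf P$ be a Poisson variable with mean $\alpha$. Define
$$v_m=(-\lambda)^m\mathbb P(\mathsf P>m),\qquad\phi_m=(-\lambda)^m\mathbb P(\mathsf P=m),$$
$$\Phi(\zeta)=\sum_m\phi_m\zeta^m=e^{-\alpha(1+\lambda\zeta)}.$$
Then $\|v\|^2\le\alpha$ and $\|\phi\|^2\le\max_m\mathbb P(\mathsf P=m)\le C\alpha^{-1/2}$. Moreover $|v_m|\le\alpha^m/m!$, so (7) gives $\|T^t(v-\bar v)\|\le e^{-n}$ for $t\le N$.

With $v_{-1}=0$ we have $v_m+\lambda v_{m-1}=\mathbf 1_{m=0}-\phi_m$. It follows that
$$\|A\bar v-e_0\|\le\|\phi\|+2(1-\lambda)\|v\|\le C\alpha^{-1/4}.\tag{10}$$
The same identity gives $(Tv)_m=-\phi_{m+1}$. By (6), the transfer function $k$ of $Tv$ satisfies
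$$\sum_jk_j(z)\zeta^j=\frac{\Phi(\zeta)-\Phi(1/g)}{1-g\zeta}.$$
Let $|z|>1$ and $|\zeta|=1$. Then $\operatorname{Re}(1+\lambda/g)=\operatorname{Re}\frac1{1-\lambda/z}\ge\frac12$. There are two cases.

- If $|1-g\zeta|\ge1/8$, the quotient has modulus at most $8|\Phi(\zeta)|+8e^{-\alpha/2}$.
- Otherwise $|g|\ge7/8$ and $|\zeta-1/g|\le1/7$. On the segment from $\zeta$ to $1/g$ we have $|\Phi'|\le\alpha e^{-\alpha/3}$, so the quotient has modulus at most $2\alpha e^{-\alpha/3}$.

Parseval's identity in $\zeta$ now gives
$$\sup_{|z|>1}\|k(z)\|\le C\alpha^{-1/4}.\tag{11}$$

*Step 2: the decomposition.* For $1\le t<N$,
$$\xi_t=\bar v^Tx_t-\bar v^Ts_t+d_t,\qquad d_t=(e_0-A\bar v)^Tw_t-\bar v^TAx_{t-1}.\tag{12}$$
The operator norm of a causal convolution is at most the supremum of the norm of its transfer function. By (10), (11) and the truncation bound, $d$ is the image of the entries of $E$ under a linear map of norm at most $C\alpha^{-1/4}$. Similarly, $\mathbb X^T\bar v$ is their image under a map of norm at most $C\sqrt\alpha$, since $\bar v^Tx_t=\bar v^Tw_{t-1}+\bar v^TAx_{t-1}$. Both vectors have dimension at most $N$, so with probability at least $1-Ce^{-cN}$,
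$$\|d\|\le C\alpha^{-1/4}\sqrt N,\qquad\|\mathbb X^T\bar v\|\le C\sqrt{\alpha N}.$$
Apply (1) with $u=e_0$, $m_t=\sqrt{n/(\alpha N)}\,\bar v^Tx_t$ and $s=n$. Outside a further event of probability $e^{-n}$, this gives $\langle\mathbb X^T\bar v,\xi\rangle\le C\sqrt{\alpha nN}$.

*Step 3: the normal equations.* Take $u=e_0$ in (5), and put $Q=\|y\|^2=\langle\xi,y\rangle$. On the event (2), $Q\le9N$. We have $y_0=0$ and $\langle\mathbb X^T\bar v,y\rangle=\langle\mathbb X^T\bar v,\xi\rangle$. Multiply (12) by $y_t$, sum over $t$, and use (3):
$$Q\le C\sqrt{\alpha nN}+C\sqrt\alpha\,N\|\theta\|+C\alpha^{-1/4}\sqrt{NQ}.$$
The last term is at most $Q/2+C\alpha^{-1/2}N$. Theorem 4.1 gives $Q\ge cN/K$, so
$$c/K\le\sqrt{\alpha n/N}+\sqrt\alpha\,\|\theta\|+\alpha^{-1/2}.$$
Choose $C_2$, and then the constant in $N\ge CK^4n$, so that the last and first terms are each at most one third of the left side. Then $\|\theta\|\ge c/K^2$. ∎

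### 4.3 How far the limitation extends

**Theorem 4.3.** *Let $|\lambda|\le1$, $N\ge20n$ and $\bar n=n+\log N$. With probability at least $1-C/N$,*
$$\|EP\|^2\le C\bar n\log N,\qquad\|\hat A-A\|^2\le\frac{C\bar n\log N}N.$$

The filter selected by OLS may have exponentially large coefficients, which defeats a direct union bound. We show that this growth is removed by cancelling the zeros of $F$ near $1$.

*Proof.* Work on the event (2). By (4), only the first bound needs proof. Since $\|EP\|^2\le9N$, we may assume that $N$ and $N/(\bar n\log N)$ exceed any fixed constant. Put
$$\delta=\frac{28\log N}N,\qquad\varepsilon=\frac{C_3\bar n}N,$$
where $C_3\ge28$ is large enough that the factor $Cn/\varepsilon$ in Theorem 2.5 is at most $N/4$. Then $\delta\le\varepsilon\le10^{-3}$. Define
$$\mathcal L=\{|z|\ge1,\ |g|\le1\},\qquad\mathcal U=\{e^{p+iq}:\delta<p<2\varepsilon,\ |q|<2\varepsilon\},$$
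and let $\Sigma$ be the union of $\partial\mathcal U$ and the circle $|z|=e^\delta$.

*Step 1: $F$ is not small on $\Sigma\cap\mathcal L$.* The variable $F(z)$ is $w_{0,0}+z^{-1}w_{1,0}$ plus an independent term. For $z\in\Sigma$ this gives
$$\mathbb P(|F(z)|\le2\eta)\le C\min(\eta,\eta^2/|\operatorname{Im}z|)\le C\eta^{3/2}|\operatorname{Im}z|^{-1/2}.$$
So the expected length of $\{z\in\Sigma:|F(z)|\le2\eta\}$ is at most $C\eta^{3/2}$.

On the event (2), $|F'|\le N^3$ wherever $|z|\ge1$ and $|g|\le1+1/n$. Take $\eta=N^{-8}$. One point of $\Sigma\cap\mathcal L$ with $|F|\le\eta$ would force the above length to be at least $\eta N^{-3}$. By Markov's inequality, outside an event of probability $C/N$,
$$|F|\ge N^{-8}\quad\text{on }\Sigma\cap\mathcal L.\tag{13}$$

*Step 2: bounds on the transfer function.* Fix any unit vector $u$, and take $\theta,y,r$ from (5). None of the exceptional events depends on $u$. By (2) and (4), $\|\theta\|\le C$. Let $k$ be the transfer function of $\theta$. Continuing the trajectory without noise after time $N$ gives
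$$k^TW=Y+z^{-N}\tau,\qquad Y=\sum_{t<N}y_tz^{-t},\qquad\tau=z\,k^Tx_N.\tag{14}$$
Both $k$ and $\tau$ are polynomials in $1/g$ of degree at most $n$. For $|z|\ge1$ we have $\|W\|\le3N$ and $|Y|\le3N$.

Where $|g|\ge1$, (6) gives $\|k\|\le Cn$. It also gives $k=k_0\ell+b$, where $\ell=(g^j)_{j<n}$ and $b$ is a vector of polynomials with $\|b\|\le Cn$ on $\mathcal L$. Since $\ell^TW=F$, solving (14) for $k_0$ yields
$$k=b+\frac{Y-b^TW}F\,\ell+\frac{z^{-N}\tau}F\,\ell.\tag{15}$$
Use (14) on $|z|=1$. On $|z|=e^\delta$, use (13) and (15) inside $\mathcal L$ and $\|k\|\le Cn$ outside it. Since $\nu\le0$,
$$m_\tau(0)\le3N\big(1+m_k(0)\big),\qquad m_k(\delta)\le N^{11}\big(1+N^{-28}m_\tau(\delta)\big).$$
Theorem 2.5 gives $m_k(0)\le N^7m_k(\delta)$ and $m_\tau(\delta)\le N^7m_\tau(0)$. Thus
$$m_k(\delta)\le N^{11}+3N^{-2}\big(1+m_k(\delta)\big).$$
It follows that $m_k(\delta)\le2N^{11}$ and $m_\tau(0)\le N^{20}$. One more use of Theorem 2.5 shows that, wherever $|g|\ge\varepsilon$,
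$$\|k\|\le2N^{11}\ \text{ if }|z|=e^\delta,\qquad|\tau|\le N^{20}|z|^{N/4}\ \text{ if }1\le|z|\le e^{2\varepsilon}.\tag{16}$$

*Step 3: cancelling the zeros.* If $\lambda\le1-\varepsilon$, put $\psi=1$ and $\beta=0$. Otherwise let $z_i$ be the zeros of $F$ in $\mathcal U$, and put
$$\psi(z)=\prod_i\frac{z-z_i}{z-1/\bar z_i},\qquad\beta=\sum_i\log|z_i|\le\beta_{2\varepsilon}.$$
By Theorem 2.4, outside an event of probability $C/N$,
$$\beta\le C\bar n\log N/N\le1.\tag{17}$$
The function $\psi$ has real coefficients and degree at most $\beta/\delta\le C\bar n$. It satisfies $\psi(\infty)=1$, and it is analytic with $|\psi|\le e^\beta$ on $|z|\ge1$.

We claim that for $t\le3N/4$, the coefficient of $z^{-t}$ in $\psi k$ has norm at most $N^C$. This coefficient is $\frac1{2\pi i}\oint\psi k\,z^{t-1}dz$. If $\lambda\le1-\varepsilon$, integrate over $|z|=e^\delta$ and use (16).

If $\lambda>1-\varepsilon$, then $\overline{\mathcal U}\subset\mathcal L$. Integrate over the boundary of $\{|z|\le e^\delta\}\cup\overline{\mathcal U}$, on which $|g|\ge\varepsilon$. The part on $|z|=e^\delta$ is bounded by (16). On the three outer sides of $\mathcal U$, insert (15).

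- The term containing $\tau$ is bounded using (13) and (16), because $|z|^{t-N+N/4}\le1$.
- The other two terms, multiplied by $\psi$, are analytic on $\overline{\mathcal U}$. Move their integral to the inner side of $\mathcal U$, where (13) holds and $|z|^t\le N^{28}$.

This proves the claim.

*Step 4: a union bound.* Split $\{0,\dots,N-1\}$ into two intervals of length at most $3N/4$. Let $I$ be one of them, with first element $t_0$. Convolve $(r_{t_0+t})_{0\le t<|I|}$ causally with the coefficients of $\psi$, and keep the first $|I|$ terms. The result $\tilde r$ satisfies $\|\tilde r\|\le e^\beta\|r_I\|$ and
$$\tilde r_t=u^Tw_{t_0+t}+\sum_{s=1}^th_s^Tw_{t_0+t-s}+f_t.\tag{18}$$
Here $h_s$ is the coefficient of $z^{-s}$ in $\psi\cdot(u-k)$, and $f$ is the convolution of the coefficients of $\psi$ with $(-\theta^TA^tx_{t_0})_t$. By Step 3, $\|h_s\|\le N^C$. Then $|f_t|\le N^C$ as well, since every other term in (18) is polynomially bounded.

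Write $\psi$ as a ratio of two real polynomials in $z^{-1}$, each with constant term $1$ and degree at most $C\bar n$. Every entry of $(u,h,f)$ is a fixed polynomial, of degree at most $N+2$, in their coefficients and in $u,\theta,x_{t_0}$. There are at most $C\bar n$ such variables.

Apply Theorem 2.2 to the differences between these entries and the multiples of $N^{-5}$ in $[-N^C,N^C]$. From each sign pattern realized by a triple with $\|u\|=1$ and entries in this range, choose one such triple. We obtain a deterministic list of at most $N^{C\bar n}$ triples, one of which is within $N^{-5}$ of ours in every entry. On the event (2), passing to it changes $\|\tilde r\|^2$ and $\sum_{t\in I}(u^Tw_t)^2$ by at most $1$.

For a triple on the list, the last two terms of (18) depend only on earlier noise. Apply (1) to minus their sum, with $s=C\bar n\log N$, and take a union bound. Outside an event of probability $1/N$, for every unit $u$,
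$$e^{2\beta}\|r_I\|^2\ge\|\tilde r\|^2\ge\sum_{t\in I}(u^Tw_t)^2-C\bar n\log N.$$
Add the two intervals, and use (5) and (17):
$$\|PE^Tu\|^2\le(1-e^{-2\beta})\|E^Tu\|^2+C\bar n\log N\le C\bar n\log N.\qquad∎$$

**Theorem 4.4** (The threshold). *Let $A=J_n(\lambda_n)$ with $|\lambda_n|\le1$. Suppose that $n\to\infty$, $N/n\to\infty$ and $(1-|\lambda_n|)\log n\to0$. Then $\|\hat A-A\|\to0$ in probability if and only if $N/(n\log n)\to\infty$.*

*Proof.* If $N/(n\log n)\to\infty$, then $\bar n\log N/N\to0$ and Theorem 4.3 applies. Otherwise $N\le Kn\log n$ along a subsequence, for some fixed $K\ge1$. The hypotheses of Theorem 4.2 eventually hold along that subsequence. ∎

## 5 Conclusion and future work

Jordan structure alone can make OLS fail on a stable system. With $\lambda=1-1/n$ and $N=\lfloor n\log n\rfloor$, the operator norm error tends to zero for $\lambda I_n$ and stays above an absolute constant for $J_n(\lambda)$, with probability tending to one. No choice of $\lambda\in[-1,1]$ makes this failure last beyond order $n\log n$.

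In Frobenius norm, Theorem 4.3 gives error $O(n\sqrt{\log N/N})$ for $20n\le N\le e^n$. This is within a factor $\sqrt{\log N}$ of the upper bound that Naeem and Pajic state for diagonalizable systems.

Two questions remain. First, our lower bound needs $|\lambda|$ close to one and has unoptimized constants, so it does not cover the simulations of Naeem and Pajic at $\lambda=0.9$. For fixed $|\lambda|<1$ we have shown that $N\gg n\log n$ suffices, and we have not decided whether $N\gg n$ does. Second, our bounds locate the threshold but do not determine the exact rate at which the error decays after it.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Royal Statist. Soc. B*, 1974.
- F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
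- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: optimality of the least-squares estimator. arXiv:2003.07937, 2020.
- M. Lippi and L. Reichlin. VAR analysis, nonfundamental representations, Blaschke matrices. *J. Econometrics*, 1994.
- M. A. Naeem and M. Pajic. High dimensional geometry and limitations in system identification. arXiv:2305.12083, 2023a.
- M. A. Naeem and M. Pajic. Spectral statistics of the sample covariance matrix for high dimensional linear Gaussians. arXiv:2312.05794, 2023b.
- P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
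- T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
- L. Shepp and R. Vanderbei. The complex zeros of random polynomials. *Trans. Amer. Math. Soc.*, 1995.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.
- S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.
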